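# Risk-Averse Model Predictive Control with Scenario-Dependent Terminal Weights: Stability and Worst-Case Conservatism

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model predictive control of unconstrained linear systems with finitely many random modes, where risk is assessed by iterating a fixed polytopic risk measure. Chow and Pavone proved stability under a linear matrix inequality (LMI) on the terminal weight and left its conservatism open. We let the terminal weight depend on the predicted scenario, which does not enlarge the online problem. The resulting stability condition contains theirs and becomes weaker as the horizon $N$ grows. For a system with $n$ states and optimal risk-sensitive decay rate $\lambda_*$, it is feasible for all positive definite stage weights if $\lambda_*\Psi((\ln n)/N)<1$. The function $\Psi$ is given by a Rényi-type capacity of the risk envelope. For every polytopic risk measure, $\Psi$ is the best possible factor as $N\to\infty$ with $(\ln n)/N$ fixed. We deduce the exact worst-case conservatism, over all dimensions, of the original LMI. The lower bounds concern the terminal conditions and do not assert closed-loop instability.

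## I. Introduction

Model predictive control (MPC) is usually made stabilizing by a terminal cost that decreases along a known feedback law [2]. For linear systems with multiplicative uncertainty, Lyapunov conditions of this kind become LMIs, in both the worst-case [3] and the risk-neutral [4] settings. Chow and Pavone [1] joined the two settings through time-consistent dynamic risk measures [5]. Their main result [1, Theorem VII.1] states that risk-averse MPC is stabilizing if one terminal weight $P$ and one gain $F$ satisfy a Lyapunov inequality at every vertex of the risk envelope.

This hypothesis does not involve the horizon. A stabilizable system may violate it, and then no amount of lookahead restores the guarantee. How much is lost is left open in [1]. Later work added constraints [6] and treated nonlinear Markov switching systems under an abstract terminal inequality [7]. The designs in both papers again use one-step quadratic conditions. Terminal conditions can also be replaced by a long horizon, as in the deterministic theory of [8], but the required length then depends on the stage cost.

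More is known for worst-case risk. Consider uncontrolled switched systems with $n$ states and $L$ modes, and measure rates on the squared norm. A common quadratic Lyapunov function loses at most a factor $\min\{n,L\}$ [9], [10]. The path-dependent functions of Lee and Dullerud [11], with memory $N-1$, lose at most $n^{1/N}$ [12], [13]. Graph-indexed LMIs have been used for feedback synthesis [14], and a hierarchy on tree-shaped graphs is necessary and sufficient for robust stabilizability [15]. Such LMIs have also been used to build terminal costs for min-max MPC [16]. These results do not describe how the loss depends on the risk measure.

Our aim is to weaken the hypothesis of [1] and to determine that dependence. We work in the model of [1]: unconstrained linear dynamics, finitely many modes, and a fixed polytopic risk measure. To the risk measure we attach numbers $\kappa_s$, $s\ge1$, with $\kappa_1=1$ and $\kappa_s\to\kappa$, and we set $\Psi(t)=\inf_s\kappa_se^{t/s}$. There are three contributions.

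First, we prove stability of MPC with scenario-dependent terminal weights, and show that suitable weights exist whenever
$$\lambda_*\,\kappa_s\,n^{1/(sN)}<1\quad\text{for some }s\ge1$$
(Theorem VII.1). Every stabilizable system is thus covered at a horizon that does not depend on the stage weights. The values $s=1$ and $s\to\infty$ are the analogues of the known worst-case bounds. Intermediate values can shorten the guaranteed horizon by an arbitrarily large factor.

Second, we prove that this factor is asymptotically exact for each polytopic risk measure (Theorem VII.2). When $1/\kappa<\lambda<1$, this gives, to leading order in $\ln n$, the horizon at which the condition becomes feasible for all systems with $\lambda_*\le\lambda$.

Third, we answer the question of [1] in the worst-case sense. Their LMI is feasible whenever $\lambda_*<1/\kappa$, and no larger threshold is valid in all dimensions.

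Stability follows from the usual shift argument. The work lies in the feasibility bound and its converse, which adapt ideas from channel coding above capacity [17]–[19].

Sections II and III fix the setting, and Section IV introduces $\kappa_s$. Section V states the problem, and Section VI proves the feasibility bound. Section VII contains the stability theorem and the lower bounds. Section VIII covers computation, Section IX gives examples, and Section X concludes.

## II. Review of Dynamic Risk Theory

Let $[L]=\{1,\dots,L\}$. Let $\mathcal U$ be a nonempty polytope of probability vectors on $[L]$, with vertices $q_l$. The *polytopic risk measure* with *risk envelope* $\mathcal U$ is
$$\rho(z)=\max_{q\in\mathcal U}q^Tz,\qquad z\in\mathbb R^L.$$
Put $\bar q(j)=\max_{q\in\mathcal U}q(j)$. Outcomes with $\bar q(j)=0$ have no influence on $\rho$, so we delete them and assume $\bar q>0$.

A scenario is a word $w\in[L]^k$, of length $|w|=k$. The empty word is $\varnothing$. The time-consistent risk of a cost $Z:[L]^k\to\mathbb R$ is defined by composition [5]:
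$$\rho_0(Z)=Z,\qquad \rho_{k+1}(Z)=\rho\big(j\mapsto\rho_k(Z(j\,\cdot))\big).$$
Each $\rho_k$ is monotone, subadditive, positively homogeneous and translation invariant. For nonnegative $Z$ on $[L]^k$ and $Z'$ on $[L]^{k'}$, homogeneity gives
$$\rho_{k+k'}(Z\otimes Z')=\rho_k(Z)\,\rho_{k'}(Z'),\tag{1}$$
where $(Z\otimes Z')(ww')=Z(w)Z'(w')$.

Let $\mathcal U_k$ be the compact convex set of distributions $\mu$ on $[L]^k$ such that $\mathbb E_\mu Z\le\rho_k(Z)$ for all $Z$. The dual representation of coherent risk measures reads
$$\rho_k(Z)=\max_{\mu\in\mathcal U_k}\mathbb E_\mu Z.\tag{2}$$
Backward induction shows that $\mathcal U_k$ contains every distribution whose one-step conditional distributions lie in $\mathcal U$. It also shows that $\mu\in\mathcal U_N$ implies $\mu^{\otimes k}\in\mathcal U_{kN}$.

## III. Model Description

The system has state $x\in\mathbb R^n$ and an unconstrained input $u\in\mathbb R^m$. At each stage the input is chosen first. A mode $j\in[L]$ is then drawn, independently of the past, and the state moves to $A_jx+B_ju$. Indexing states and inputs by scenarios, we write
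$$x_\varnothing=x,\qquad x_{wj}=A_jx_w+B_ju_w.\tag{3}$$
The nominal mode distribution $p$ enters only through $\mathcal U$. As in [1], $\mathcal U$ depends neither on time nor on the state. The stage cost is $c(x,u)=x^TQx+u^TRu$ with $Q,R\succ0$.

## IV. Capacity of Polytopic Risk Measures

For $y\in\mathbb R^L$ with $y\ge0$, define
$$\|y\|_{\mathcal U}=\min\{b\ge0:\ y\le bq\text{ for some }q\in\mathcal U\}=\max\{z^Ty:\ z\ge0,\ \rho(z)\le1\}.\tag{4}$$
The second equality is linear programming duality, after writing $bq=\sum_lb_lq_l$ with $b_l\ge0$.

**Definition IV.1 (Capacity).** For $s\in[1,\infty)$ and a probability vector $a$ on the vertices, let
$$y_{s,a}(j)=\Big(\sum_la_l\,q_l(j)^s\Big)^{1/s}.$$
Define
$$\kappa_s=\max_a\|y_{s,a}\|_{\mathcal U},\qquad\kappa=\|\bar q\|_{\mathcal U},\qquad\Psi(t)=\inf_{s\ge1}\kappa_s\,e^{t/s}\quad(t\ge0).$$

One may view $l\mapsto q_l$ as a noisy channel from an adversary to the plant. If $\|y\|_{\mathcal U}$ were replaced by $\sum_jy(j)$, then $\frac{s}{s-1}\ln\kappa_s$ would be the Rényi capacity of order $s$ of this channel [17], [20].

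**Lemma IV.2.**

(i) One has $\kappa_1=1$ and $L^{-1/s}\kappa\le\kappa_s\le\kappa$. Hence $\Psi(t)\le\min\{e^t,\kappa\}$, and $\Psi(t)=\kappa$ for $t\ge\ln L$.

(ii) Suppose that $\delta>0$ and $q\le(1+\delta)q'$ for all $q,q'\in\mathcal U$. Then $\Psi(t)\le e^{\delta\sqrt{t/2}}$.

*Proof.* (i) The vector $y_{1,a}$ lies in $\mathcal U$, so $\kappa_1=1$. Also $y_{s,a}\le\bar q$. For each $j$ choose a vertex that attains $\bar q(j)$, and let $a$ be the average of these $L$ point masses. Then $y_{s,a}\ge L^{-1/s}\bar q$. The claims about $\Psi$ follow.

(ii) Fix $a$ and $j$, and draw $l$ from $a$. The variable $X=q_l(j)/y_{1,a}(j)$ has mean one and ranges over an interval of length at most $\delta$. Hoeffding's lemma gives $\mathbb EX^s\le\mathbb Ee^{s(X-1)}\le e^{s^2\delta^2/8}$. Therefore $\kappa_s\le e^{s\delta^2/8}$. If $t\ge\delta^2/8$, take $s=\sqrt{8t}/\delta$. Otherwise $t\le\delta\sqrt{t/2}$, and (i) applies. ∎

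## V. Problem Formulation

Following [1], a closed loop is *uniformly globally risk-sensitive exponentially stable* (UGRSES) if there are $C\ge0$ and $\lambda\in[0,1)$ such that
$$\rho_k\big(w\mapsto\|x_w\|^2\big)\le C\lambda^k\|x\|^2\quad\text{for all }x\text{ and }k.\tag{5}$$

**Definition V.1 (Optimal Rate).** The rate $\lambda_*$ is the infimum of the $\lambda>0$ with the following property: for some $C$, every $x$ admits inputs $(u_w)$ that satisfy (5) for all $k$.

The inputs may depend nonlinearly on $x$ and on the entire past. Thus $\lambda_*<1$ is necessary for any controller to achieve UGRSES.

Fix a horizon $N\ge1$. For $v\in[L]^{N-1}$ and any word $w$, let $v\oplus w$ denote the last $N-1$ letters of $vw$. We consider matrices $P_v\succ0$ and $F_v$, indexed by $v\in[L]^{N-1}$, such that for all $v$ and $l$
$$\sum_{j=1}^Lq_l(j)(A_j+B_jF_v)^TP_{v\oplus j}(A_j+B_jF_v)-P_v+F_v^TRF_v+Q\prec0.\tag{$T_N$}$$
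The condition of [1] is $(T_1)$. Each of its solutions gives a constant solution of $(T_N)$.

**Definition V.2 (Certified Rate).** The rate $\lambda_N$ is the infimum of the $\lambda>0$ for which there are $P_v\succ0$ and $F_v$ with
$$\sum_jq_l(j)(A_j+B_jF_v)^TP_{v\oplus j}(A_j+B_jF_v)\preceq\lambda P_v\quad\text{for all }v,l.\tag{6}$$

With the inputs $u_w=F_{v\oplus w}x_w$, iteration of (6) gives
$$\rho_k\big(w\mapsto x_w^TP_{v\oplus w}x_w\big)\le\lambda^k\,x^TP_vx.\tag{7}$$
We will use three elementary facts.

1. One has $\lambda_*\le\lambda_{N+1}\le\lambda_N$. The first inequality follows from (7). For the second, let the matrices ignore the first letter of their index.
2. Multiplying all $A_j,B_j$ by $\sqrt b$, with $b>0$, multiplies $\lambda_*$ and $\lambda_N$ by $b$.
3. For any $Q,R\succ0$, condition $(T_N)$ is feasible if and only if $\lambda_N<1$. Indeed, $(T_N)$ implies (6) for some $\lambda<1$. Conversely, one multiplies the $P_v$ in (6) by a large constant.

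The problem is to show that $(T_N)$ makes MPC stabilizing and to find how large $\lambda_N/\lambda_*$ can be.

## VI. Risk-Sensitive Stability

This section bounds $\lambda_N$ in terms of $\lambda_*$. For a matrix $S\succeq0$, write $\|S\|_s=(\operatorname{tr}S^s)^{1/s}$.

We use the data processing inequality for the sandwiched Rényi divergence ([21, Theorem 6], and independently [22]). For $s>1$, $D\succeq0$ and $E\succ0$, put
$$\mathcal Q_s(D,E)=\operatorname{tr}\Big[\big(E^{\frac{1-s}{2s}}DE^{\frac{1-s}{2s}}\big)^s\Big].$$
If $\mathcal E$ is a completely positive, trace-preserving map with $\mathcal E(E)\succ0$, then
$$\mathcal Q_s(\mathcal E(D),\mathcal E(E))\le\mathcal Q_s(D,E).\tag{8}$$
The cited statement is for matrices of trace one, and (8) follows from it by homogeneity.

**Lemma VI.1.** Let $s\ge1$ and $S_l\succeq0$, and put $S=\sum_lS_l$. There is $q\in\mathcal U$ such that
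$$\Big\|\sum_lq_l(j)S_l\Big\|_s\le\kappa_s\,q(j)\,\|S\|_s\quad\text{for all }j.$$

*Proof.* The case $S=0$ is trivial. Otherwise restrict all matrices to the range of $S$, drop the indices with $S_l=0$, and normalize so that $\|S\|_s=1$. The numbers $a_l=\operatorname{tr}(S^{s-1}S_l)$ are then positive and sum to one. We claim that, for all $f_l\ge0$,
$$\operatorname{tr}\Big[\Big(\sum_lf_lS_l\Big)^s\Big]\le\sum_la_lf_l^s.\tag{9}$$
For $s=1$ this is an identity. For $s>1$, consider
$$\mathcal E(D)=\sum_l\frac{D_{ll}}{a_l}\,S^{\frac{s-1}2}S_lS^{\frac{s-1}2}.$$
This map is completely positive and trace preserving. Take $E=\operatorname{diag}(a_l)$ and $D=\operatorname{diag}(a_lf_l)$. Then
$$\mathcal E(E)=S^s,\qquad\mathcal E(D)=S^{\frac{s-1}2}\Big(\sum_lf_lS_l\Big)S^{\frac{s-1}2},$$
and (8) becomes (9).

With $f_l=q_l(j)$, inequality (9) says that $\|\sum_lq_l(j)S_l\|_s\le y_{s,a}(j)$. The vector $a$ does not depend on $j$. By Definition IV.1, $y_{s,a}\le\kappa_sq$ for some $q\in\mathcal U$. ∎

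The nested risk of a quadratic cost is in general not quadratic, so we bound it by quadratics. Let $H_w\succeq0$, $w\in[L]^N$, be $n\times n$ matrices. A *majorant* of $(H_w)$ is a family of symmetric matrices $(M_w)_{|w|\le N}$ such that
$$M_w\succeq H_w\quad(|w|=N),\qquad M_w\succeq\sum_jq_l(j)M_{wj}\quad(|w|<N,\text{ all }l).\tag{10}$$
All members of a majorant are positive semidefinite.

**Lemma VI.2.** Let $s\ge1$ and $\Gamma=\kappa_s^Nn^{1/s}$. For every $\Theta\succeq0$, the infimum over all majorants satisfies
$$\inf\operatorname{tr}(\Theta M_\varnothing)\le\Gamma\,\rho_N\big(w\mapsto\operatorname{tr}(\Theta H_w)\big).$$

*Proof.* Replacing $\Theta$ by $\Theta+\eta I$ with $\eta>0$ does not decrease the left side, and the right side is continuous in $\eta$. We may therefore assume $\Theta\succ0$. After a congruence by $\Theta^{1/2}$, we may assume $\Theta=I$.

Set $M_w=H_w$ for $|w|=N$, and minimize $\operatorname{tr}M_\varnothing$ subject to (10). This semidefinite program is bounded below. It is strictly feasible, as $M_w=(C+N-|w|)I$ for $|w|<N$ shows when $C$ is large. By strong duality its value is $\sum_{|w|=N}\operatorname{tr}(S_wH_w)$, for multipliers $S_{w,l}\succeq0$ that satisfy
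$$S_\varnothing=I,\qquad\sum_lS_{w,l}=S_w,\qquad S_{wj}=\sum_lq_l(j)S_{w,l}\qquad(|w|<N).$$

At each node $w$, Lemma VI.1 gives $q^w\in\mathcal U$ with $\|S_{wj}\|_s\le\kappa_sq^w(j)\|S_w\|_s$. Let $\mu\in\mathcal U_N$ have the conditional distributions $q^w$. Since $\|I\|_s=n^{1/s}$, we obtain $\|S_w\|_s\le\Gamma\mu(w)$ for $|w|=N$. In particular $S_w\preceq\Gamma\mu(w)I$. The value is therefore at most $\Gamma\sum_w\mu(w)\operatorname{tr}H_w$, and (2) completes the proof. ∎

**Theorem VI.3 (Feasibility Bound).** For every system (3) and every $N\ge1$,
$$\lambda_N\le\Psi\Big(\frac{\ln n}N\Big)\lambda_*.$$

*Proof.* Fix $s\ge1$ and let $\Gamma=\kappa_s^Nn^{1/s}$. By scaling, it is enough to prove that $\Gamma\lambda_*^N<1$ implies $\lambda_N\le1$. Choose $\beta$ with $\lambda_*^N<\beta<1/\Gamma$. We first handle a fixed distribution, then obtain an $N$-step certificate valid for the whole envelope, and finally convert it into (6).

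Given gains $(U_w)_{|w|<N}$, define $\Phi_\varnothing=I$ and $\Phi_{wj}=A_j\Phi_w+B_jU_w$. The inputs $u_w=U_wx$ then produce the states $x_w=\Phi_wx$.

*Step 1: for each $\mu\in\mathcal U_N$ there are $P\succ0$ and gains such that*
$$\sum_{|w|=N}\mu(w)\,\Phi_w^TP\Phi_w\preceq\beta P.\tag{11}$$
Define
$$x^TJ_kx=\min_{(u_w)}\ \sum_{i=0}^k\beta^{-i}\sum_{|w|=iN}\mu^{\otimes i}(w)\,\|x_w\|^2.$$
This is a finite least-squares problem. Its value is a quadratic form in $x$, and it has a minimizer that is linear in $x$.

Clearly $I\preceq J_k\preceq J_{k+1}$. The sequence is bounded, because $\mu^{\otimes i}\in\mathcal U_{iN}$ and $\lambda_*^N<\beta$. Hence $J_{k+1}\preceq J_k+I$ for some $k$. Splitting off the first $N$ stages gives
$$x^TJ_{k+1}x=\|x\|^2+\beta^{-1}\min_{(u_w)}\sum_{|w|=N}\mu(w)\,x_w^TJ_kx_w.$$
A linear minimizer of the last term yields (11) with $P=J_k$.

*Step 2: there are $P\succ0$, gains, and a majorant of $(\Phi_w^TP\Phi_w)$ with $M_\varnothing\prec P$.*

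Consider variables $\xi=(X,(Y_w)_{|w|<N})$ with $X\succ0$. Put
$$X_\varnothing=X,\qquad X_{wj}=A_jX_w+B_jY_w,\qquad H_w(\xi)=X_w^TX^{-1}X_w.$$
By the Schur complement, $H_w(\xi)$ is matrix convex in $\xi$. It is also positively homogeneous of degree one. Thus
$$\mathcal D=\{X-\widetilde M_\varnothing:\ \xi\text{ as above},\ \widetilde M\text{ a majorant of }(H_w(\xi))\}$$
is a nonempty convex set.

Suppose that $\mathcal D$ contains no positive definite matrix. Separating it from the positive definite cone gives a nonzero $\Theta\succeq0$ with $\operatorname{tr}(\Theta D)\le0$ for all $D\in\mathcal D$. By Lemma VI.2 and (2), every $\xi$ with $\operatorname{tr}(\Theta X)=1$ satisfies
$$\max_{\mu\in\mathcal U_N}f(\xi,\mu)\ge\frac1\Gamma,\qquad\text{where }f(\xi,\mu)=\sum_w\mu(w)\operatorname{tr}(\Theta H_w(\xi)).$$
These $\xi$ form a convex set. The function $f$ is continuous, convex in $\xi$ and linear in $\mu$, and $\mathcal U_N$ is compact and convex. Sion's minimax theorem [23] therefore gives a single $\mu$ such that $f(\xi,\mu)\ge1/\Gamma$ for all these $\xi$.

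Apply Step 1 to this $\mu$, scaling $P$ so that $\operatorname{tr}(\Theta P^{-1})=1$. Take $X=P^{-1}$ and $Y_w=U_wX$. Then $H_w(\xi)=X\Phi_w^TP\Phi_wX$, and (11) gives $f(\xi,\mu)\le\beta<1/\Gamma$. This is a contradiction.

Hence some $\xi$ has a majorant with $\widetilde M_\varnothing\prec X$. Step 2 follows with $P=X^{-1}$, $U_w=Y_wP$ and $M_w=P\widetilde M_wP$.

*Step 3: construction of $P_v$ and $F_v$.* We adapt the passage from matrix products to path-dependent functions in [12] and [13, Theorem 3.5].

Add a small positive multiple of $I$ to every $M_w$, and then increase $M_\varnothing$ to $P$. The result is a majorant with $M_w\succ0$ for all $w$ and $M_\varnothing=P$. For $v\in[L]^{N-1}$, let $v_h$ be its suffix of length $h$. Define
$$x^TP_vx=\min\Big\{\sum_{h=0}^{N-1}y_h^TM_{v_h}y_h:\ \sum_{h=0}^{N-1}\Phi_{v_h}y_h=x\Big\}.\tag{12}$$
The constraint is solvable because $\Phi_\varnothing=I$. The objective is positive definite. Hence $P_v\succ0$, and the minimizer $(y_h)$ is linear in $x$. Define $F_vx=\sum_hU_{v_h}y_h$. Then
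$$x_j:=(A_j+B_jF_v)x=\sum_{h=0}^{N-1}\Phi_{v_hj}\,y_h.$$

For $h\le N-2$, the suffix of $v\oplus j$ of length $h+1$ is $v_hj$. The vectors
$$y_0'=\Phi_{vj}\,y_{N-1},\qquad y'_{h+1}=y_h\quad(0\le h\le N-2)$$
are therefore feasible in (12) for the pair $(v\oplus j,x_j)$. Since $\Phi_{vj}^TP\Phi_{vj}\preceq M_{vj}$, they give
$$x_j^TP_{v\oplus j}x_j\le\sum_{h=0}^{N-1}y_h^TM_{v_hj}\,y_h.$$
Multiply by $q_l(j)$, sum over $j$, and use (10). The result is at most $\sum_hy_h^TM_{v_h}y_h=x^TP_vx$. This is (6) with $\lambda=1$. ∎

## VII. Model Predictive Control Problem

### A. The control law and its stability

For $w\in[L]^N$, let $\bar w$ be $w$ with its first letter removed.

> **Optimization problem $\mathcal{MPC}$.** Given a state $x$, minimize $V_\varnothing$ over the inputs $(u_w)_{|w|<N}$, subject to (3) and
> $$V_w=x_w^TP_{\bar w}x_w\quad(|w|=N),\qquad V_w=c(x_w,u_w)+\rho(j\mapsto V_{wj})\quad(|w|<N).$$

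The objective is convex, coercive because $\bar q>0$, and strictly convex in $u_\varnothing$. Let $J^*(x)$ be the optimal value and $\pi^{MPC}(x)$ the unique optimal first input. The terminal weights are indexed by *predicted* modes only. Thus $\pi^{MPC}$ is a static state feedback and needs no record of past modes. If all $P_v$ are equal, it is the control law of [1].

**Theorem VII.1 (Stability of the MPC Law).** Let $N\ge1$ and $Q,R\succ0$.

(a) Suppose that $P_v\succ0$ and $F_v$ satisfy $(T_N)$. Then the closed loop under $\pi^{MPC}$ is UGRSES. More precisely, with $\gamma=\min_v\lambda_{\max}(Q^{-1}P_v)$,
$$\rho_k\big(w\mapsto x_w^TQx_w\big)\le\gamma\,(1-1/\gamma)^k\,x^TQx.$$

(b) Such matrices exist whenever $\lambda_*\Psi((\ln n)/N)<1$. In particular, they exist for all large $N$ if and only if $\lambda_*<1$.

*Proof.* For (a) we show that $J^*$ is a Lyapunov function. Fix $v$ and use the inputs $u_w=F_{v\oplus w}x_w$. For $|w|=N$ one has $v\oplus w=\bar w$. Backward induction with $(T_N)$ then gives $V_w\le x_w^TP_{v\oplus w}x_w$ for all $w$. Hence
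$$x^TQx\le J^*(x)\le\min_vx^TP_vx\le\gamma\,x^TQx.\tag{13}$$

Now let $(u_w)$ be optimal at $x$, with states $x_w$ and values $V_w$. Fix a first mode $j$. Starting from $x_j$, use the inputs
$$u'_w=u_{jw}\quad(|w|\le N-2),\qquad u'_v=F_vx_{jv}\quad(|v|=N-1),$$
and denote their values by $V'$. The leaf $vi$ of the new tree carries the weight $P_{v\oplus i}$. So $(T_N)$ gives
$$V'_v\le x_{jv}^TP_vx_{jv}=V_{jv}\qquad(|v|=N-1).$$
By monotonicity of $\rho$, it follows that $J^*(x_j)\le V'_\varnothing\le V_j$. Together with (13), this yields
$$\rho\big(j\mapsto J^*(x_j)\big)\le J^*(x)-c(x,\pi^{MPC}(x))\le(1-1/\gamma)J^*(x).$$
Iterating and using (13) again proves (a).

Part (b) follows from Theorem VI.3, facts 1 and 3 of Section V, and the bound $\Psi(t)\le e^t$. ∎

### B. Conservatism of the terminal condition

Fix $\mathcal U$. For real $n\ge1$, let $C_N(n)$ be the supremum of $\lambda_N$ over all systems with at most $n$ states and $\lambda_*\le1$. By scaling, it is the least constant such that $\lambda_N\le C_N(n)\lambda_*$ in these dimensions.

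For $\lambda\in(0,1)$, let $N(n,\lambda)$ be the least $N$ for which $(T_N)$ is feasible for every system with at most $n$ states and $\lambda_*\le\lambda$. Put
$$\tau(\lambda)=\sup_{s\ge1}\ s\ln\frac1{\lambda\kappa_s}.$$
Then $\lambda\Psi(t)<1$ if and only if $t<\tau(\lambda)$.

**Theorem VII.2 (Worst-Case Conservatism).** For every polytopic risk measure the following hold.

(a) For every $t>0$, $\ \lim_{N\to\infty}C_N(e^{tN})=\Psi(t)$.

(b) For every $N\ge1$, $\ \sup_nC_N(n)=\kappa$.

(c) If $\lambda\kappa<1$, then $N(n,\lambda)=1$. If $\lambda\kappa>1$, then
$$N(n,\lambda)\le\Big\lfloor\frac{\ln n}{\tau(\lambda)}\Big\rfloor+1,\qquad\lim_{n\to\infty}\frac{N(n,\lambda)}{\ln n}=\frac1{\tau(\lambda)}.$$

Part (b) with $N=1$ determines the worst-case conservatism of the LMI in [1]. For the lower bounds, we let the adversary encode a message in the modes. The plant stores the message until it has left the index of $P_v$. Two lemmas carry this out.

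A *$(K,d,G)$-code*, with $d$ a power of two and $G>0$, consists of nonnegative functions $Z_1,\dots,Z_d$ on $[L]^K$ with disjoint supports such that
$$\rho_K\Big(\sum_iZ_i\Big)\le1,\qquad\rho_K(Z_i)\ge G/d\quad\text{for all }i.$$
Let $\mathcal A$ be the closure of the set of pairs $\big(\frac{\ln d}K,\frac{\ln G}K\big)$ that arise from codes.

**Lemma VII.3.** Given a $(K,d,G)$-code and $N\ge1$, there is a system with at most $KL^Kd^{\lceil N/K\rceil+1}$ states such that $\lambda_*\le1$ and $\lambda_N\ge G^{1/K}$.

*Proof.* Let $h_1,\dots,h_d\in\{\pm1\}^d$ be the columns of a Hadamard matrix, so that $\frac1d\sum_ih_ih_i^T=I$. Rank-one maps such as $h_ie_i^T$ are the familiar obstruction to a common quadratic Lyapunov function (compare [9], [12]). We place them in a queue driven by the code.

Put $r=\lceil N/K\rceil$, $\mathcal H=(\mathbb R^d)^{\otimes(r+1)}$ and $Z=\sum_iZ_i$. If $Z_i(w)>0$, write $i(w)=i$ and define $T_w:\mathcal H\to\mathcal H$ by
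$$T_w(y\otimes g)=\sqrt{Z_i(w)}\,(e_i^Ty)\ g\otimes h_i,\qquad y\in\mathbb R^d,\ g\in(\mathbb R^d)^{\otimes r}.$$
If $Z(w)=0$, put $T_w=0$.

The state space is the direct sum of copies $\mathcal H_w$ of $\mathcal H$, one for each word with $|w|<K$. If $|w|<K-1$, the matrix $A_j$ maps $\mathcal H_w$ identically to $\mathcal H_{wj}$. If $|w|=K-1$, it maps $\mathcal H_w$ to $\mathcal H_\varnothing$ by $T_{wj}$. Let $B_j=0$. A block $w$ of $K$ modes thus acts on $\mathcal H_\varnothing$ as $T_w$.

*The bound on $\lambda_*$.* In the maximum norm of the standard tensor basis, $\|T_wx\|_\infty^2\le Z(w)\|x\|_\infty^2$. A state in a single copy reaches $\mathcal H_\varnothing$ within $K$ steps, with bounded growth. Each subsequent complete block $w$ multiplies its squared maximum norm by at most $Z(w)$. An incomplete block preserves that norm. By (1) and $\rho_K(Z)\le1$, inequality (5) holds with $\lambda=1$ for such states. Subadditivity and the Cauchy–Schwarz inequality extend it to all states.

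*The bound on $\lambda_N$.* Suppose that (6) holds for some $\lambda$. Let $v=(w_1,\dots,w_r)$ be a sequence of blocks in the support of $Z$. Write $P_v$ for the matrix indexed by the last $N-1$ letters of $v$. Put $g_v=h_{i(w_1)}\otimes\dots\otimes h_{i(w_r)}$, and define a $d\times d$ matrix $\widehat P_v\succ0$ by
$$y^T\widehat P_vy=(y\otimes g_v)^TP_v(y\otimes g_v),\qquad y\otimes g_v\in\mathcal H_\varnothing.$$

A block $w$ in the support of $Z_i$ maps $e_i\otimes g_v$ to $\sqrt{Z_i(w)}\,h_{i(w_1)}\otimes g_{v'}$, where $v'=(w_2,\dots,w_r,w)$. Choose $\mu_i\in\mathcal U_K$ with $\mathbb E_{\mu_i}Z_i=\rho_K(Z_i)$. By (7),
$$\lambda^Ke_i^T\widehat P_ve_i\ge\sum_{w:\,i(w)=i}\mu_i(w)Z_i(w)\ h_{i(w_1)}^T\widehat P_{v'}h_{i(w_1)}.\tag{14}$$

Define a distribution on the support of $Z$ by
$$\bar\mu(w)=\frac{\mu_i(w)Z_i(w)}{d\,\rho_K(Z_i)},\qquad i=i(w).$$
Under $\bar\mu$, the index $i(w)$ is uniform. Summing (14) over $i$ gives
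$$\lambda^K\operatorname{tr}\widehat P_v\ge G\ \mathbb E_{w\sim\bar\mu}\big[h_{i(w_1)}^T\widehat P_{v'}h_{i(w_1)}\big].$$
Now draw $w_1,\dots,w_r,w$ independently from $\bar\mu$. Then $v'$ has the same law as $v$ and is independent of $w_1$. Also $\mathbb E[h_{i(w_1)}h_{i(w_1)}^T]=I$. Taking expectations gives $\lambda^K\,\mathbb E\operatorname{tr}\widehat P_v\ge G\,\mathbb E\operatorname{tr}\widehat P_v$, so $\lambda^K\ge G$. ∎

**Lemma VII.4.** For every $s>1$ there is $t_s\in[0,\ln L]$ such that $(t_s,\ \ln\kappa_s+t_s/s)\in\mathcal A$.

*Proof.* We tilt the channel $l\mapsto q_l$, as in [18], and then use Feinstein's greedy construction [24].

By (4), $\kappa_s$ is the maximum of $z^Ty_{s,a}$ over $a$ and over $z\ge0$ with $\rho(z)\le1$. Let $(a,z)$ be a maximizer and put $y=y_{s,a}$. Keep only the indices $l$ with $a_l>0$. If $y(j)=0$, then $q_l(j)=0$ for all these $l$, and we omit such $j$ below.

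The point $a$ lies in the relative interior of its face of the simplex. The partial derivatives with respect to the remaining $a_l$ are therefore equal. That is, $\sum_jz(j)y(j)^{1-s}q_l(j)^s$ does not depend on $l$. Averaging with the weights $a_l$ shows that its value is $\kappa_s$. Hence
$$W(j\mid l)=\frac{z(j)\,y(j)^{1-s}q_l(j)^s}{\kappa_s}$$
is a channel. Its output distribution under the input $a$ is $\nu(j)=z(j)y(j)/\kappa_s$.

Where $W(j\mid l)>0$, put
$$\iota(l,j)=\ln\frac{W(j\mid l)}{\nu(j)}=s\ln\frac{q_l(j)}{y(j)}.$$
Then
$$z(j)\,q_l(j)=\kappa_s\,W(j\mid l)\,e^{-(1-1/s)\iota(l,j)}.\tag{15}$$
Let $t_s$ be the mean of $\iota$ under $a_lW(j\mid l)$. It is a mutual information, so $0\le t_s\le\ln L$.

Extend $a,W,\nu,z$ multiplicatively, and $\iota$ additively, to words of length $K$. For a word $\sigma$ of vertex indices, let $q_\sigma\in\mathcal U_K$ be the corresponding product distribution. Fix $\eta>0$ and put
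$$\mathcal B_\sigma=\{w:\ W(w\mid\sigma)>0,\ |\iota(\sigma,w)-Kt_s|\le K\eta\}.$$
For large $K$, the law of large numbers gives $\sum_\sigma a(\sigma)W(\mathcal B_\sigma\mid\sigma)\ge3/4$.

Choose $\sigma_1,\sigma_2,\dots$, for as long as possible, such that
$$D_i=\mathcal B_{\sigma_i}\setminus(D_1\cup\dots\cup D_{i-1})\quad\text{satisfies}\quad W(D_i\mid\sigma_i)\ge1/2.$$
The process stops after $d_0\ge1$ steps. Let $D=\bigcup_iD_i$. At termination, $W(\mathcal B_\sigma\mid\sigma)\le1/2+W(D\mid\sigma)$ for every $\sigma$. Averaging over $\sigma$ gives $1/4\le\nu(D)\le1$. The definition of $\mathcal B_\sigma$ gives
$$\tfrac12e^{-K(t_s+\eta)}\le\nu(D_i)\le e^{-K(t_s-\eta)}.$$
If $d$ is the largest power of two not exceeding $d_0$, it follows that
$$\tfrac18e^{K(t_s-\eta)}\le d\le2e^{K(t_s+\eta)}.$$

For $i\le d$, set $Z_i(w)=z(w)\mathbf 1_{D_i}(w)$. By (1), $\rho_K(\sum_iZ_i)\le\rho(z)^K\le1$. By (15),
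$$\rho_K(Z_i)\ge\sum_{w\in D_i}z(w)q_{\sigma_i}(w)\ge\tfrac12\,\kappa_s^K\,e^{-(1-1/s)K(t_s+\eta)}.$$
We have thus built a code with $G=\frac1{16}\kappa_s^Ke^{K(t_s/s-2\eta)}$. Let $K\to\infty$ and then $\eta\to0$. ∎

*Proof of Theorem VII.2.* (a) Theorem VI.3 gives $C_N(e^{tN})\le\Psi(t)$. For the reverse inequality, define
$$E(t)=\sup\{g:\ (t',g)\in\mathcal A\text{ for some }t'\le t\}.$$
Lemma VII.3 implies
$$\liminf_{N\to\infty}\ln C_N(e^{tN})\ge E(t')\qquad(0\le t'<t).\tag{16}$$
The code with $d=1$ and $Z_1=1$ gives $E\ge0$. Inequality (16) and $\Psi(t)\le e^t$ give $E(t)\le t$.

By (1), the products $Z_i\otimes Z'_{i'}$ of two codes form a $(K+K',dd',GG')$-code. Repeated products show that $\mathcal A$ is convex. Hence $E$ is concave and nondecreasing, and it is continuous on $(0,\infty)$.

Fix $t>0$ and a supergradient $\theta$ of $E$ at $t$. Monotonicity gives $\theta\ge0$. The inequalities $0\le E(0)\le E(t)-\theta t$ give $\theta\le1$. For every $s>1$, Lemma VII.4 yields
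$$\ln\kappa_s+t_s/s\le E(t_s)\le E(t)+\theta(t_s-t).$$
Therefore
$$\ln\Psi(t)\le\ln\kappa_s+t/s\le E(t)+(\theta-1/s)(t_s-t).$$
The numbers $t_s$ are bounded. Letting $1/s\to\theta$ gives $\ln\Psi(t)\le E(t)$. Letting $t'\uparrow t$ in (16) proves (a).

(b) Theorem VI.3 gives $C_N(n)\le\kappa$. For $N'\ge N$ one has $C_N(e^{tN'})\ge C_{N'}(e^{tN'})$. Take $t>\ln L$ and let $N'\to\infty$. By (a) and Lemma IV.2, the right side tends to $\kappa$.

(c) The first assertion and the upper bound follow from Theorem VII.1(b). Suppose that $\lambda\kappa>1$. Lemma IV.2 gives $0<\ln(1/\lambda)\le\tau(\lambda)\le\ln L$. For $t>\tau(\lambda)$ and every $s\ge1$,
$$\ln(\lambda\kappa_s)+\frac ts\ge\max\Big\{\frac{t-\tau(\lambda)}s,\ \ln(\lambda\kappa)-\frac{\ln L}s\Big\}.$$
The right side has a positive infimum over $s$, so $\lambda\Psi(t)>1$.

Let $N=\lfloor(\ln n)/t\rfloor$. For large $n$, part (a) provides a system with at most $n$ states, $\lambda_*\le1$ and $\lambda_N>1/\lambda$. After multiplying its matrices by $\sqrt\lambda$, we have $\lambda_*\le\lambda$ and $\lambda_N>1$. Then $(T_1),\dots,(T_N)$ are all infeasible, so $N(n,\lambda)>(\ln n)/t$. Let $t\downarrow\tau(\lambda)$. ∎

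The systems of Lemma VII.3 have $B_j=0$. The lower bounds therefore persist if the gains $F_v$ are replaced by nonlinear terminal controllers. They are bounds on certificates with the quadratic weights $P_v$, and they do not show that a shorter horizon destabilizes the plant.

## VIII. Solution Algorithm

Put $X_v=P_v^{-1}$ and $Y_v=F_vX_v$. Let $\mathbf G_{v,l}$ be the block column with entries
$$\sqrt{q_l(1)}\,(A_1X_v+B_1Y_v),\ \dots,\ \sqrt{q_l(L)}\,(A_LX_v+B_LY_v),\ Y_v,\ X_v.$$
By a congruence and a Schur complement, $(T_N)$ is equivalent to the LMIs
$$\begin{bmatrix}X_v&\mathbf G_{v,l}^T\\ \mathbf G_{v,l}&\operatorname{diag}(X_{v\oplus1},\dots,X_{v\oplus L},R^{-1},Q^{-1})\end{bmatrix}\succ0\qquad\text{for all }v,l.\tag{17}$$

Offline, one increases $N$ until (17) is feasible. By Theorem VII.1(b), this search terminates exactly when $\lambda_*<1$, and $\lambda_*$ need not be known. There are $L^{N-1}$ LMIs for each vertex of $\mathcal U$.

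Online, one solves the convex problem $\mathcal{MPC}$. It has the same scenario tree and the same decision variables as the problem with a single terminal weight. The number of scenarios is still $L^N$.

## IX. Examples

**Weak risk aversion.** Let $0<\lambda_*<1$ and $\varepsilon=\ln(1/\lambda_*)$. Every risk measure admits the horizon $N>(\ln n)/\varepsilon$. Under the hypothesis of Lemma IV.2(ii), it is also enough that
$$N>\frac{\delta^2}{2\varepsilon^2}\ln n.$$
If $\delta$ and $\varepsilon$ tend to zero at a fixed ratio, the second bound stays constant while the first diverges.

**Mean upper semi-deviation.** Let $\rho(z)=\mathbb Ez+b\,\mathbb E(z-\mathbb Ez)^+$ with $0\le b\le1$, and take two equally likely modes. The vertices of $\mathcal U$ are $(\frac12\pm\frac b4,\frac12\mp\frac b4)$.

The ratio $y_{s,a}(1)/y_{s,a}(2)$ lies between the corresponding ratios for the two vertices. Hence $\|y_{s,a}\|_{\mathcal U}=y_{s,a}(1)+y_{s,a}(2)$. This sum is concave and symmetric in $a$, so
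$$\kappa_s=\Big(\frac{(1+b/2)^s+(1-b/2)^s}2\Big)^{1/s},\qquad\kappa=1+\frac b2.$$

Take $b=0.2$, $n=10$ and $\lambda_*=0.93$. Then $\lambda_*\kappa>1$, so the dimension-free bound gives nothing. The choice $s=1$ guarantees feasibility at $N=32$. The choice $s=10$ gives $\lambda_*\kappa_{10}\,10^{1/70}<1$, so $N=7$ suffices. This is a tree with $128$ scenarios in place of $2^{32}$.

For three equally likely modes, as in the experiments of [1], one has $\bar q=(1+2b/3)p$. The worst-case conservatism of $(T_1)$ over all dimensions is therefore $1+2b/3$.

**Conditional value-at-risk.** Here $\mathcal U$ consists of the probability vectors $q\le p/\alpha$. If $p(j)\le\alpha$ for all $j$, then $\bar q=p/\alpha$ and $\kappa=1/\alpha$. The LMI of [1] is then feasible whenever $\lambda_*<\alpha$. For every $\lambda>\alpha$, it is infeasible for some system with $\lambda_*\le\lambda$.

## X. Conclusion and Future Work

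Scenario-dependent terminal weights extend the stability theorem of [1] to every stabilizable system of the form (3), at a horizon logarithmic in the state dimension for a fixed decay rate. The conservatism of the terminal condition is bounded by $\Psi((\ln n)/N)$, and this bound is asymptotically exact for each polytopic risk measure.

Several questions remain. We have not determined $C_N(n)$ for fixed $n$ and $N$, nor treated the boundary case $\lambda\kappa=1$ of Theorem VII.2(c). It would be useful to know whether terminal weights that violate $(T_N)$ can guarantee stability at substantially shorter horizons. State and input constraints are not covered here.
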